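\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{asm}{Assumption}
\renewcommand{\theasm}{A.\arabic{asm}}
\newtheorem{cond}{Condition}
\renewcommand{\thecond}{C.\arabic{cond}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}

\title{\large\textsc{Sharp Chaining Bounds for Empirical Processes of Many Independent Mixing Series, with Applications to Statistical Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concentration inequalities for dependent empirical processes are usually stated in terms of the $\beta$-mixing coefficients of the whole data vector. These deteriorate with the dimension, even if the coordinates are independent series. We ask what remains true when $d$ independent series are only assumed to be polynomially mixing one at a time. For functions with square summable sensitivities to the individual series, we bound the expected supremum by two terms, with constants free of $d$. One is Talagrand's functional of a fractional power of the distance, at the full sample size. The other is a width of the class with respect to independent Pareto variables, and it arises even for bounded data. We prove matching lower bounds for both terms. As an application, empirical risk minimization over dense single-layer networks keeps the classical i.i.d.\ rate, up to logarithms, for every mixing exponent above one. For sparse networks the uniform deviation grows polynomially in $d$, and we find its exact worst-case order for one hidden unit.
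\end{abstract}

\section{Introduction}

Generic chaining converts control of the increments of a process into control of its supremum \cite{Tal05}. To use it with time series, one typically couples the observations with independent ones. Amorino, Brownlees and Ghosh \cite{ABG} do this for $\beta$-mixing data under a sub-Weibull increment condition and a Lipschitz-type coupling condition. Their bound has the i.i.d.\ form, with the sample size $T$ replaced by an \emph{effective sample size}. If $\beta(l)\le l^{-\zeta}$ with $\zeta>4$, they obtain the classical rate for a neural network with $d$ inputs, at effective sample size $T^{(\zeta-4)/(\zeta+2)}$.

The coefficients $\beta(l)$ in such a result belong to the entire data vector, and they conceal a dependence on $d$ \cite{HW}. Consider the simplest high-dimensional design: $d$ independent series, each with coefficients at most $l^{-\zeta}$. In general, the joint coefficients are only bounded by $d\,l^{-\zeta}$. Using this bound divides the effective sample size by at least $d^{1/\zeta}$. This paper asks whether that loss is real. \emph{If each series mixes separately, does the effective sample size for the supremum shrink as more series are added?}

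The difficulty is that, under polynomial mixing, a sample average has only polynomial tails, which are too heavy for chaining. With joint mixing one can discard a single exceptional event that serves all functions at once. Here every series has its own exceptional event, and when $d$ is large some of them will occur.

Under the increment and coupling conditions of \cite{ABG} the loss is real, already for one bounded function. It disappears from the leading term if the coupling condition is imposed series by series, with square summable sensitivities. For sub-Gaussian increments with respect to a distance $d_\Theta$, and any $\zeta>1$, our main theorem bounds the expected supremum by a constant multiple of
\[
\frac{1+\gamma_2(\Theta,d_\Theta^{\,1-1/\zeta})}{\sqrt T}+\frac{\kappa(\Theta)}{T^{\zeta/(1+\zeta)}}~,
\]
where the constant does not depend on $d$. Dependence thus has two effects. It replaces the distance in Talagrand's functional by a fractional power. It also adds a term $\kappa(\Theta)$, which we call the \emph{Pareto width}, measuring how much weight the class can place on the few series that happen to be most persistent in the sample. The first term is attained on every finite metric space of diameter at most one. The second is attained by every sign-invariant linear class when $d\le T^\zeta$.

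We then derive an oracle inequality for empirical risk minimization (ERM) with the square loss. For dense single-layer networks the Pareto width is negligible, and the effective sample size is $T$ for all $\zeta>1$. For sparse networks it can dominate, so that the familiar logarithmic dependence on the number of predictors fails.

Three lines of earlier work are closest to ours. The first concerns empirical processes and learning under $\beta$-mixing. Besides \cite{ABG}, it includes the bracketing bounds of \cite{DMR,DM}, the chaining bounds of \cite{Pouzo}, and the regression results of \cite{Ziemann,Kohler}. These use the joint coefficients. The second concerns dimension in dependence conditions. For independent series, $\rho$-mixing coefficients combine by a maximum, whereas $\beta$-mixing coefficients are only subadditive \cite{Bradley}. Han and Wu \cite{HW} stress that $\beta$-mixing can degenerate in high dimensions. For the maximum of $d$ sample means, upper bounds with a polynomial term follow from Fuk--Nagaev inequalities \cite{Rio,ZW}, and the Pareto width extends that term to nonlinear classes. The third uses functional dependence measures. Phandoidaen and Richter \cite{PR} assume coordinatewise dependence bounds for a Bernoulli shift and also chain with a fractional power of a distance, but their dependence coefficients carry a factor $d$. Our proof relies on the maximal coupling of \cite{Goldstein,Berbee}. The idea of decoupling recursively over scales appears in \cite{MPR}.

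Section~\ref{sec:main} states the assumptions and the upper and lower bounds. Section~\ref{sec:learning} treats regression and neural networks. Section~\ref{sec:proof} proves the upper bound, Section~\ref{sec:end} concludes, and the Appendix contains the remaining proofs.

\section{Framework, Assumptions and Main Results}\label{sec:main}

Let $Z_t=(Z_{t,1},\dots,Z_{t,d})$, where $Z_{t,i}$ takes values in a Polish space $\mathcal Z_i$. We call the series $\{Z_{t,i}\}_t$ the $i$th \emph{source}. Stationarity is not required. Given measurable functions $\{g_\theta:\theta\in\Theta\}$, we study
\[
D_T=\sup_{\theta\in\Theta}\Big|\frac1T\sum_{t=1}^T\big(g_\theta(Z_t)-\E g_\theta(Z_t)\big)\Big|~.
\]
We assume separability, so that the supremum may be restricted to a countable set.

Write $\|X\|_{\psi_\alpha}=\inf\{x>0:\E\exp(|X/x|^\alpha)\le2\}$. Our first assumption is the increment condition of \cite{ABG}. We take $\alpha=2$ or $0<\alpha\le1$, since the condition for $1<\alpha<2$ implies the one for $\alpha=1$. We set $\iota=0$ if $\alpha=2$ and $\iota=1$ otherwise.

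\begin{asm}[Increments]\label{A1}
There are a distance $d_\Theta$ and a constant $L$ such that, for all $t$ and all $\theta_1,\theta_2\in\Theta$,
\[
\big\|(g_{\theta_1}-g_{\theta_2})(Z_t)-\E(g_{\theta_1}-g_{\theta_2})(Z_t)\big\|_{\psi_\alpha}\le L\,d_\Theta(\theta_1,\theta_2)~.
\]
\end{asm}

Fix measurable functions $b_i:\mathcal Z_i\to\R_+$. We say that $c\in\R^d_+$ is a \emph{profile} of a function $f$ if
\[
|f(z)-f(\tilde z)|\le\sum_{i:\,z_i\ne\tilde z_i}c_i\,\big(b_i(z_i)+b_i(\tilde z_i)\big)\qquad\text{for all }z,\tilde z~.
\]
For $b_i\equiv1$ this is a bounded differences condition. For $b_i(x)=|x|$ it holds whenever $f$ is $c_i$-Lipschitz in its $i$th argument.

\begin{asm}[Coordinatewise coupling]\label{A2}
For each $\theta$ there is $c(\theta)\in\R_+^d$ with $\|c(\theta)\|_2\le1$ such that $L\,c(\theta)$ is a profile of $g_\theta$.
\end{asm}

Nearby parameters need not give a difference $g_{\theta_1}-g_{\theta_2}$ with a small profile. This matters for nonsmooth activations such as the ReLU.

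Let $\beta_i(l)$ be the $\beta$-mixing coefficient of source $i$. It is the supremum over $t$ of the total variation distance between the joint law of $(Z_{u,i})_{u\le t}$ and $(Z_{u,i})_{u\ge t+l}$ and the product of their laws.

\begin{asm}[Coordinatewise mixing]\label{A3}
The sources are independent, and $\beta_i(l)\le B\,l^{-\zeta'}$ for all $i$ and $l\ge1$, where $B\ge1$. For some $\zeta>1$, either $(a)$ $\zeta'=\zeta$ and $b_i\le1$ for all $i$, or $(b)$ $\zeta'>\zeta$ and $\|b_i(Z_{t,i})\|_{\psi_2}\le1$ for all $t,i$.
\end{asm}

We need two measures of complexity. For a distance $\rho$, Talagrand's functional is
\[
\gamma_\alpha(\Theta,\rho)=\inf\sup_{\theta\in\Theta}\sum_{r\ge0}2^{r/\alpha}\operatorname{diam}_\rho A_r(\theta)~.
\]
The infimum runs over refining sequences of partitions of $\Theta$ with one cell at level $0$ and at most $2^{2^r}$ cells at level $r$, and $A_r(\theta)$ is the cell containing $\theta$. The Pareto width is
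\[
\kappa(\Theta)=\E\sup_{\theta\in\Theta}\sum_{i=1}^dc_i(\theta)\,\xi_i~,\qquad \xi_i\text{ i.i.d.},\quad\Pp(\xi_i>x)=x^{-1-\zeta}\quad(x\ge1)~.
\]
Throughout,
\[
\nu=1-1/\zeta~,\qquad n=T^{\zeta/(1+\zeta)}~,
\]
and $C$ denotes constants that depend only on $\alpha,B,\zeta,\zeta'$ and may change from line to line.

\begin{thm}[Concentration]\label{thm:main}
Under \ref{A1}--\ref{A3}, for all $T$ and $d$,
\[
\E D_T\le CL\left(\frac{1+\gamma_2(\Theta,d_\Theta^\nu)}{\sqrt T}+\frac{\kappa(\Theta)+\iota\,\gamma_\alpha(\Theta,d_\Theta)}{n}\right).
\]
Moreover, for every $\delta\in(0,1)$ we have $D_T\le CL\,\mathcal E(\delta)$ with probability at least $1-\delta$, where
\[
\mathcal E(\delta)=\frac{\gamma_2(\Theta,d_\Theta^\nu)+\sqrt{\log(e/\delta)}}{\sqrt T}+\frac{\kappa(\Theta)+\iota\,\gamma_\alpha(\Theta,d_\Theta)+(d/\delta)^{1/(1+\zeta)}}{n}~.
\]
\end{thm}

Four features of the bound deserve comment. First, it involves two sample sizes. The Gaussian term uses all $T$ observations. The smaller size $n$ enters without a square root, and $n/\sqrt T\to\infty$ because $\zeta>1$.

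Second, the fractional power is harmless for parametric classes. The covering number of $(\Theta,d_\Theta^\nu)$ at scale $\varepsilon$ equals that of $(\Theta,d_\Theta)$ at scale $\varepsilon^{1/\nu}$. If the diameter is at most $4$, Dudley's entropy bound therefore gives
\begin{equation}\label{eq:param}
\log\mathcal N(\Theta,d_\Theta,\varepsilon)\le D\log(8/\varepsilon)\ \text{ for }\varepsilon\le4\quad\Longrightarrow\quad\gamma_2(\Theta,d_\Theta^\nu)\le C\sqrt D~.
\end{equation}

Third, $\xi_i$ has a finite variance exactly when $\zeta>1$, and then $\kappa(\Theta)\le\E\|\xi\|_2\le C\sqrt d$. The Pareto term is thus of lower order whenever Talagrand's functional is at least of order $\sqrt d$.

Fourth, the sources need not be observed. Any transformation of them can be absorbed into $g_\theta$ as long as \ref{A2} is preserved, which allows for correlated predictors and factor models. A source may also carry finitely many of its own lags, at the cost of a larger $B$.

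The next result shows that neither the fractional power nor the Pareto width can be improved, and that \ref{A2} cannot be dropped.

\begin{thm}[Optimality]\label{thm:lower}
For each $\zeta>1$ there is $c_0>0$ such that the following hold, in each case with stationary independent sources satisfying $\beta_i(l)\le l^{-\zeta}$.
\begin{enumerate}
\item[$(i)$] Let $(\Theta,d_\Theta)$ be any finite metric space of diameter at most one. For every large enough $d$ there are sources and a class satisfying \ref{A1} and \ref{A2}, with $\alpha=2$, $L=10$ and $b_i\equiv1$, such that
\[
\liminf_{T\to\infty}\sqrt T\,\E D_T\ge c_0\big(1+\gamma_2(\Theta,d_\Theta^\nu)\big)~.
\]
\item[$(ii)$] Let $T\ge2$ and $d\le T^\zeta$. There are mean-zero sources with values in $\{-1,1\}$ with the following property. For every subset $\Theta$ of the Euclidean unit ball that is invariant under coordinate sign changes, the class $g_\theta(z)=\theta'z$, with $c_i(\theta)=|\theta_i|$, satisfies
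\[
\E D_T\ge c_0\,\kappa(\Theta)/n~.
\]
\item[$(iii)$] For every $d$ there are sources with values in $\{-1,0,1\}$ such that the single function $g(z)=\sin(z_1+\dots+z_d)$ satisfies $\liminf_{T\to\infty}\sqrt T\,\E D_T\ge c_0\,d^{1/(2\zeta)}$.
\end{enumerate}
\end{thm}

The function in $(iii)$ is bounded and $2$-Lipschitz on $\{-1,0,1\}^d$ for the maximum norm. It satisfies the increment and coupling conditions of \cite{ABG} with absolute constants, yet its effective sample size is at most of order $T/d^{1/\zeta}$.

\section{Application to Statistical Learning}\label{sec:learning}

Assume now that the sources are stationary, and that the target $Y_t=y(Z_t)$ and the predictors $X_t=x(Z_t)$ are functions of them. For prediction rules $f_\theta$, let $e_\theta(z)=y(z)-f_\theta(x(z))$ be the forecast error. The risk and the empirical risk are
\[
R(\theta)=\E\,e_\theta(Z_t)^2~,\qquad R_T(\theta)=\frac1T\sum_{t=1}^Te_\theta(Z_t)^2~,
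\]
and $\hat\theta$ denotes a minimizer of $R_T$. The counterparts of \ref{A1} and \ref{A2} are as follows.

\begin{cond}\label{C1}
There are a distance $d_\Theta$ and a constant $C_1$ such that $\|e_\theta(Z_t)\|_{\psi_2}\le C_1$ and $\|f_{\theta_1}(X_t)-f_{\theta_2}(X_t)\|_{\psi_2}\le C_1d_\Theta(\theta_1,\theta_2)$ for all $\theta,\theta_1,\theta_2$.
\end{cond}

\begin{cond}\label{C2}
Each $e_\theta$ has a profile $C_1c(\theta)$ with $\|c(\theta)\|_2\le1$.
\end{cond}

\begin{prop}\label{prop:erm}
Assume \ref{A3}, \ref{C1} and \ref{C2}, and define $\mathcal E(\delta)$ with $\iota=0$. With probability at least $1-\delta$,
\[
R(\hat\theta)\le\inf_{\theta\in\Theta}R(\theta)+C\,C_1^2\sqrt{\log(eT/\delta)}\;\mathcal E(\delta)~.
\]
If $|e_\theta|\le C_1$ for all $\theta$, the factor $\sqrt{\log(eT/\delta)}$ can be omitted.
\end{prop}

\subsection{Dense and Sparse Single-layer Networks}

Let the sources be real with mean zero, and let \ref{A3} hold with $b_i(x)=|x|$. For $1\le s\le d$, let $W_s$ be the set of vectors in the Euclidean unit ball of $\R^d$ with at most $s$ nonzero entries. Take $X_t=Z_t$ and let $\Theta$ index any collection of networks
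\[
f_\theta(x)=\sum_{k=1}^Kv_k\,\sigma(x'w_k)~,\qquad\|v\|_1\le1~,\quad w_k\in W_s~,
\]
where $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$. Suppose that $|\E Y_t|\le1$ and that $y$ has a profile $c^Y$ with $\|c^Y\|_2\le1$ and $\|c^Y\|_1\le\sqrt s$. The last restriction is vacuous when $s=d$. Regression noise is a source on which the weights $w_k$ are set to zero. Correlated predictors $AZ_t$ with $\|A\|_{\rm op}\le1$ are covered by the case $s=d$.

\begin{corollary}\label{cor:nn}
With probability at least $1-\delta$, the excess risk $R(\hat\theta)-\inf_\Theta R$ is at most
\[
C\sqrt{\log\frac{eT}\delta}\left(\sqrt{\frac{Ks\log(ed/s)+\log(e/\delta)}{T}}+\frac{\sqrt s\,(d/s)^{1/(1+\zeta)}+(d/\delta)^{1/(1+\zeta)}}{T^{\zeta/(1+\zeta)}}\right).
\]
In particular, for $s=d$ and $T\ge2$ it is at most $C\sqrt{(Kd+\log T)\log(T)/T}$ with probability at least $1-T^{-(\zeta-1)/2}$. If $|y|\le1$ and $|\sigma|\le1$, the leading logarithmic factor can be omitted.
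\end{corollary}

For dense networks with $d\ge\log T$ this is the rate of \cite[Corollary 3.1]{ABG}, with $T$ in place of $T^{(\zeta-4)/(\zeta+2)}$ and with $\zeta>1$ in place of $\zeta>4$. The hypotheses are not nested: that result needs joint mixing, and ours needs independent sources.

The rate $\sqrt{d/T}$ for the uniform deviation cannot be deduced from the joint coefficients alone. A vector of independent signs that is redrawn as a whole, with probability $d^{-1/\zeta}$ in each period, also has joint coefficients $O(d\,l^{-\zeta})$. For $T\ge d^{1/\zeta}$, the norm of its sample mean is of order $\sqrt{d^{1+1/\zeta}/T}$.

For sparse weights the bound is polynomial in $d$. For the uniform deviation this is unavoidable.

\begin{corollary}\label{cor:exact}
Let $\zeta>1$, $T\ge2$ and $1\le s\le d\le T^\zeta$, and let $g_w(z)=\max\{0,w'z\}$ for $w\in W_s$. Consider all stationary independent mean-zero sources with values in $[-1,1]$ and $\beta_i(l)\le l^{-\zeta}$. The supremum of $\E D_T$ over these sources is bounded above and below by positive multiples, depending only on $\zeta$, of
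\[
\sqrt{\frac{s\log(ed/s)}{T}}+\sqrt s\left(\frac{d}{s\,T^\zeta}\right)^{1/(1+\zeta)}.
\]
\end{corollary}

Hence the i.i.d.\ rate survives exactly when $d/s$ is at most of order $T^{(\zeta-1)/2}(\log T)^{(1+\zeta)/2}$. Even for $s=1$, uniform convergence can fail once $d$ reaches $T^\zeta$, whereas for i.i.d.\ data $\log d=o(T)$ is enough.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We pass from independent data to the sample by repeatedly merging adjacent blocks of dates, source by source. At each scale, most sources are altered about as rarely as expected, and their contribution is suitable for chaining. The other sources are bounded pathwise, and they produce the Pareto width.

We use two known tools. The first is the maximal coupling of Goldstein and Berbee; see \cite[Theorem 5.1]{Rio}.

\begin{prop}\label{prop:coupling}
Let $X_1,\dots,X_N$ take values in a Polish space and have mixing coefficients $\beta(l)$, and let $1\le t_0<N$. On an enlarged probability space there is a copy $(X_t^*)_{t>t_0}$ of $(X_t)_{t>t_0}$, independent of $(X_t)_{t\le t_0}$, such that
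\[
\Pp(X_t^*\ne X_t\text{ for some }t\ge t_0+l)\le\beta(l)\qquad\text{for all }l\ge1~.
\]
\end{prop}

The second is a pair of moment bounds. Part $(i)$ is classical for $\alpha=2$; for $\alpha\le1$ see \cite{Latala} and \cite[Theorem 3.1]{KC}. Part $(ii)$ is the sub-Gaussian form of McDiarmid's inequality \cite{Kont}.

\begin{prop}\label{prop:indep}
Let $X_1,\dots,X_N$ be independent and let $p\ge2$.
\begin{enumerate}
\item[$(i)$] If they are real and centered with $\|X_v\|_{\psi_\alpha}\le1$, then $\|\sum_vX_v\|_{L_p}\le C(\sqrt{pN}+\iota\,p^{1/\alpha})$.
\item[$(ii)$] If replacing $x_v$ by $\tilde x_v$ changes $F(x)$ by at most $h_v(x_v)+h_v(\tilde x_v)$ for each $v$, then
$\|F(X)-\E F(X)\|_{L_p}\le C\sqrt p\,\big(\sum_v\|h_v(X_v)\|_{\psi_2}^2\big)^{1/2}$.
\end{enumerate}
\end{prop}

The main step is the following decomposition. Put
\[
S(f)=\sum_{t=1}^T\big(f(Z_t)-\E f(Z_t)\big)~,\qquad \|f\|_*=\max_{t\le T}\|f(Z_t)-\E f(Z_t)\|_{\psi_\alpha}~.
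\]

\begin{prop}[Decomposition]\label{prop:dec}
Assume \ref{A3}. The sample can be constructed together with a random linear functional $G$ and mutually independent variables $J_1,\dots,J_d\ge0$ satisfying
\begin{equation}\label{eq:J}
\Pp(J_i>x)\le C\,T\,x^{-1-\zeta}\qquad(x>0)~,
\end{equation}
such that, for every measurable $f$ with a profile $c$ and every $p\ge2$,
\begin{align}
|S(f)-G(f)|&\le\textstyle\sum_ic_iJ_i~,\label{eq:path}\\
\|G(f)\|_{L_p}&\le C\sqrt{pT}\,\|c\|_2~,\label{eq:G1}\\
\|G(f)\|_{L_p}&\le C\sqrt{pT}\,\|f\|_*^{\nu}\|c\|_2^{1/\zeta}+C\,\iota\,p^{1/\alpha}\,T^{1/(1+\zeta)}\|f\|_*~.\label{eq:G2}
\end{align}
\end{prop}

\begin{proof}
\emph{Step 1: merging blocks.} Let $m=\lceil\log_2T\rceil$. For $0\le k\le m$, cut $\{1,\dots,T\}$ into consecutive \emph{$k$-blocks} of length $2^k$, the last one possibly shorter. For $k\ge1$, call a $k$-block \emph{split} if it is the union of two $(k-1)$-blocks. There are at most $2^{1-k}T$ split $k$-blocks.

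Fix a source. Let $P_k$ be the law of a path whose restrictions to the $k$-blocks are independent, each distributed as the source on that block. We couple $P_{k-1}$ with $P_k$ independently over the $k$-blocks. On a split block we use Proposition~\ref{prop:coupling}, with $t_0$ the last date of the left half, so that the two paths agree on that half. On a block that is not split we take the paths equal. By the gluing lemma, these $m$ couplings can be realized on one probability space.

Doing this independently for each source gives arrays $Z^{(0)},\dots,Z^{(m)}$. The array $Z^{(0)}$ has independent entries. The array $Z^{(m)}$ has the law of the sample, and we identify the two. Each vector $Z^{(k)}_t$ has the law of $Z_t$.

For $0\le j<k$, the $j$th \emph{window} of a split $k$-block $I$ is $\{t\in I:2^j\le t-t_0<2^{j+1}\}$. These windows partition the right half of $I$. Let $F_{k,j}(z)$ be the sum of $f(z_t)$ over the $j$th windows of all split $k$-blocks. With $G_0(f)=\sum_t(f(Z_t^{(0)})-\E f(Z_t))$, we have
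\begin{equation}\label{eq:tele}
S(f)=G_0(f)+\sum_{0\le j<k\le m}\big(F_{k,j}(Z^{(k)})-F_{k,j}(Z^{(k-1)})\big)~.
\end{equation}

\emph{Step 2: flagged cells.} Fix $(k,j)$ and write $F=F_{k,j}$. A \emph{cell} is a pair $v=(I,i)$ of a split $k$-block and a source. Let $U_v$ and $V_v$ be the paths of source $i$ on the $j$th window of $I$, in $Z^{(k-1)}$ and $Z^{(k)}$ respectively. The pairs $(U_v,V_v)$ are independent, $U_v$ and $V_v$ have the same law, and
\[
\Pp(U_v\ne V_v)\le\pi_j:=\min\{1,B2^{-j\zeta'}\}~.
\]
Using independent auxiliary randomness, enlarge $\{U_v\ne V_v\}$ to an event $E_v$ of probability exactly $\pi_j$. Call $v$ \emph{flagged} if $E_v$ occurs. Since $U_v$ and $V_v$ have the same law and coincide outside $E_v$,
\begin{equation}\label{eq:same}
U_v\text{ and }V_v\text{ have the same conditional law given }E_v~.
\end{equation}

Put $\lambda_j=1$ in case $(a)$ of \ref{A3} and $\lambda_j=\sqrt{1+j\zeta'}$ in case $(b)$. Given $E_v$, the value of $b_i$ at any entry of $U_v$ or $V_v$ has $\psi_2$-norm at most $2\lambda_j$. This is clear in case $(a)$. In case $(b)$ the conditional mean of $\exp(b_i^2)$ is at most $2/\pi_j\le2^{\lambda_j^2}$, and Jensen's inequality applies.

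Let $N_i$ be the number of flagged cells of source $i$. It is binomial, with mean at most $\mu=\mu_{k,j}:=2^{1-k}T\pi_j$. In both cases of \ref{A3},
\begin{equation}\label{eq:mu}
\lambda_j^{2+\zeta}\mu_{k,j}\le C\,T\,2^{-k-j\zeta}~.
\end{equation}
Call source $i$ \emph{good} if $N_i\le6\mu$, and \emph{bad} otherwise. Define $\tilde V_v=V_v$ on the cells of good sources and $\tilde V_v=U_v$ on the cells of bad sources, and set
\[
G_{k,j}(f)=F(\tilde V)-F(U)~.
\]
Let $J_{k,j,i}=0$ if $i$ is good. If $i$ is bad, let $J_{k,j,i}$ be the sum of $b_i$ over all entries of $U_v$ and $V_v$ in the flagged cells of source $i$. The definition of a profile gives $|F(V)-F(\tilde V)|\le\sum_ic_iJ_{k,j,i}$. Put
\[
G=G_0+\sum_{j<k}G_{k,j}~,\qquad J_i=\sum_{j<k}J_{k,j,i}~.
\]
Then \eqref{eq:path} follows from \eqref{eq:tele}. The arrays do not depend on $f$, so $G$ is linear. Each $J_i$ involves only the construction for source $i$, so the $J_i$ are independent.

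\emph{Step 3: two bounds for $G_{k,j}$.} Let $\mathcal G$ be generated by the flags at scale $(k,j)$ and by the values $U_v=V_v$ in the unflagged cells. Given $\mathcal G$, the pairs in the flagged cells are independent, each with its conditional law given $E_v$. The set of good sources is $\mathcal G$-measurable. By \eqref{eq:same}, $\tilde V$ and $U$ have the same conditional law given $\mathcal G$, and hence the same law.

It follows that $\|G_{k,j}(f)\|_{L_p}\le2\|F(U)-\E F(U)\|_{L_p}$. Group the terms of $F(U)$ by their position in the window. This gives at most $2^j$ sums, each of at most $2^{1-k}T$ independent terms. By Proposition~\ref{prop:indep}$(i)$,
\begin{equation}\label{eq:b1}
\|G_{k,j}(f)\|_{L_p}\le C\,2^j\big(\sqrt{pT2^{-k}}+\iota\,p^{1/\alpha}\big)\|f\|_*~.
\end{equation}

Next, condition on $\mathcal G$ and on $U_v$ for all cells of bad sources. Then $F(U)$ and $F(\tilde V)$ are values of one function at two random vectors with the same product law, indexed by the flagged cells of good sources. In particular, their conditional means are equal. Apply Proposition~\ref{prop:indep}$(ii)$ to each, taking for $h_v$ the sum of $c_ib_i$ over the window. Its conditional $\psi_2$-norm is at most $2^{j+1}\lambda_jc_i$, and a good source has at most $6\mu$ flagged cells. With \eqref{eq:mu} we get
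\begin{equation}\label{eq:b2}
\|G_{k,j}(f)\|_{L_p}\le C\,2^j\lambda_j\sqrt{p\mu}\,\|c\|_2\le C\,2^j\sqrt{pT2^{-k}}\;2^{-j\zeta/2}\|c\|_2~.
\end{equation}
Finally, if $6\mu<1$ then good sources have no flagged cells, and $G_{k,j}=0$.

\emph{Step 4: summing over scales.} By Proposition~\ref{prop:indep}, $G_0$ obeys \eqref{eq:b1} and the final bound in \eqref{eq:b2} with $j=k=0$. Use the smaller of the two bounds for each term and sum over $k$. This yields
\[
\|G(f)\|_{L_p}\le C\sqrt{pT}\sum_{j\ge0}2^{j/2}\min\big\{\|f\|_*,2^{-j\zeta/2}\|c\|_2\big\}+C\iota\,p^{1/\alpha}\|f\|_*\Big(1+\sum_{j<k:\,6\mu_{k,j}\ge1}2^j\Big).
\]
Since $\zeta>1$, the terms of the first sum decay geometrically on both sides of the point $2^j=(\|c\|_2/\|f\|_*)^{2/\zeta}$. That sum is therefore at most $C\|f\|_*^\nu\|c\|_2^{1/\zeta}$. In the second sum, write $h=k-j$. The constraint forces $2^j\le(12BT2^{-h})^{1/(1+\zeta)}$, so summing over $j$ and then over $h$ gives at most $CT^{1/(1+\zeta)}$. This proves \eqref{eq:G2}. Summing \eqref{eq:b2} alone proves \eqref{eq:G1}.

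\emph{Step 5: the tail of $J_i$.} Let $r=2+\zeta$. For an integer $h>6\mu$ we have $\Pp(N_i\ge h)\le(e\mu/h)^h\le e\mu\,2^{1-h}$. Hence $\E[N_i^r\mathbf 1\{N_i>6\mu\}]\le C\mu$. Given the flags, $J_{k,j,i}$ has $L_r$-norm at most $C2^j\lambda_jN_i\mathbf 1\{N_i>6\mu\}$. So, by \eqref{eq:mu},
\[
\E J_{k,j,i}^r\le C\,2^{jr}\,T2^{-k-j\zeta}~,\qquad\Pp(J_{k,j,i}\ne0)\le\mu_{k,j}\le C\,T2^{-k-j\zeta}~.
\]
Fix $x>0$. By the second inequality, all terms with $2^j>x$ vanish outside an event of probability at most $CTx^{-1-\zeta}$. By the first, the sum of the other terms has $L_r$-norm at most
\[
C\,T^{1/r}\sum_{2^j\le x}2^{j-j(1+\zeta)/r}=C\,T^{1/r}\sum_{2^j\le x}2^{j/r}\le C(Tx)^{1/r}~.
\]
It therefore exceeds $x$ with probability at most $CTx^{1-r}=CTx^{-1-\zeta}$. This proves \eqref{eq:J}.
\end{proof}

Two further propositions, proved in the Appendix, control the two parts of the decomposition. The first is the usual generic chaining bound, with the chain started at a level set by the confidence, as in \cite{Dirksen}.

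\begin{prop}[Chaining]\label{prop:chain}
Let $\Theta$ be countable, with distances $\rho_1,\rho_2$. Suppose that for all $p\ge2$ we have $\|X_\theta\|_{L_p}\le\tau\sqrt p$ and
\[
\|X_{\theta_1}-X_{\theta_2}\|_{L_p}\le\sqrt p\,\rho_1(\theta_1,\theta_2)+\iota\,p^{1/\alpha}\rho_2(\theta_1,\theta_2)~.
\]
Then, for $u\ge1$, with probability at least $1-e^{-u}$,
\[
\sup_\theta|X_\theta|\le C\big(\gamma_2(\Theta,\rho_1)+\iota\,\gamma_\alpha(\Theta,\rho_2)+\tau\sqrt u\big)~.
\]
\end{prop}

\begin{prop}\label{prop:pareto}
Let $H=\sup_\theta\sum_ic_i(\theta)\xi_i$. For $\delta\in(0,1)$, we have $H\le\kappa(\Theta)+C(d/\delta)^{1/(1+\zeta)}$ with probability at least $1-2\delta$.
\end{prop}

We can now finish the proof of Theorem~\ref{thm:main}. By \eqref{eq:path},
\[
T D_T\le\sup_\theta|G(g_\theta)|+L\sup_\theta\sum_ic_i(\theta)J_i~.
\]
The difference $f=g_{\theta_1}-g_{\theta_2}$ has $\|f\|_*\le Ld_\Theta(\theta_1,\theta_2)$ and a profile of norm at most $2L$. By \eqref{eq:G1}, \eqref{eq:G2} and linearity, Proposition~\ref{prop:chain} applies to $X_\theta=G(g_\theta)$ with
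\[
\tau=CL\sqrt T~,\qquad\rho_1=CL\sqrt T\,d_\Theta^\nu~,\qquad\rho_2=CL\,T^{1/(1+\zeta)}d_\Theta~.
\]
By \eqref{eq:J} and independence, $\sup_\theta\sum_ic_i(\theta)J_i$ is stochastically dominated by $CT^{1/(1+\zeta)}H$. Also $T^{1/(1+\zeta)}/T=1/n$. The bound in probability follows by taking $u=\log(3/\delta)$ and using Proposition~\ref{prop:pareto} with $\delta/3$. The bound in expectation follows by integrating over $u$ and using $\E H=\kappa(\Theta)$.\qed

\section{Conclusion}\label{sec:end}

For many independent series, the joint mixing coefficients can greatly overstate the cost of dependence. With square summable sensitivities, the leading term keeps the full sample size in every dimension. The cost appears instead as a fractional power of the distance and as a Pareto width, and both are necessary. Dense networks are unaffected by either, while sparse ones are exposed to the second.

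Our lower bounds concern the uniform deviation and not the excess risk. We do not claim that the term $\gamma_\alpha$ for $\alpha\le1$ is optimal, nor that the Pareto width is sharp for classes without sign symmetry. Extending the results to weakly dependent sources also remains open.

\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{sec:main}}

The examples below use rare states with long holding times, a device that goes back to Davydov \cite{Davydov}. We write $c_0$ for positive constants that depend only on $\zeta$.

\begin{proof}[Proof of Theorem \ref{thm:lower}$(i)$]
We use a theorem of Talagrand \cite{Tal87}, in the form given in \cite[Section 1.1.1]{MN}. Every finite metric space has a subset on which the metric is equivalent to an ultrametric and whose $\gamma_2$ functional is comparable to that of the whole space, with absolute constants in both statements. The functional used there is equivalent to ours \cite{Tal01}. Applied to $d_\Theta^\nu$, the theorem gives $\Theta_0\subset\Theta$ and an ultrametric $\rho\le d_\Theta^\nu$ on $\Theta_0$ with
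\[
\gamma_2(\Theta_0,\rho)\ge c_0\,\gamma_2(\Theta,d_\Theta^\nu)~.
\]
Let $\mathcal P_r$ be the partition of $\Theta_0$ into closed $\rho$-balls of radius $2^{-r}$, and let $A_r(\theta)$ be the cell containing $\theta$. Choose $R\ge1$ so that $\mathcal P_R$ consists of singletons. For $1\le r\le R$ put
\[
\varepsilon_r=2^{-r/\nu}~,\qquad p_r=a\,\varepsilon_r^2~,\qquad q_r=\varepsilon_r^{-2/\zeta}=4^{r/(\zeta-1)}~,
\]
where $a\le1/4$ is chosen below. Let $d\ge\varepsilon_R^{-2}$.

\emph{The sources.} A source consists of $R$ independent stationary Markov chains. Chain $r$ has state space $\{0\}\cup\{-1,1\}^{\mathcal P_r}$. Under its stationary law it equals $0$ with probability $1-p_r$, and otherwise it is a uniform sign vector. In each period it is redrawn from this law with probability $1/q_r$, and otherwise it stays put.

The $\beta$-mixing coefficient of a stationary chain is the mean total variation distance between its $l$-step transition law and its stationary law \cite{Davydov}. For chain $r$ this is at most $2p_r(1-1/q_r)^l$. By subadditivity over independent components,
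\[
\beta_i(l)\le2a\,l^{-\zeta}\sum_r(l/q_r)^\zeta e^{-l/q_r}~.
\]
The sum is bounded by a constant depending only on $\zeta$, since $(q_r)$ is geometric. We fix $a=a(\zeta)$ so that $\beta_i(l)\le l^{-\zeta}$.

\emph{The class.} For $A\in\mathcal P_r$, define $\chi_{r,A}(z_i)$ to be the $A$th sign of chain $r$ if $r$ is the first chain of the source in a nonzero state, and $0$ otherwise. With $\omega_r=1/(\varepsilon_r\sqrt d)\le1$, set
\[
h_{r,A}(z)=\varepsilon_r\sin\Big(\omega_r\sum_{i=1}^d\chi_{r,A}(z_i)\Big)~,\qquad g_\theta=\sum_{r=1}^Rh_{r,A_r(\theta)}\quad(\theta\in\Theta_0)~.
\]
For given $\theta$ and $z_i$, at most one of the numbers $\chi_{r,A_r(\theta)}(z_i)$ is nonzero. Changing one source therefore changes $g_\theta$ by at most $2/\sqrt d$. If $2^{-r}<\rho(\theta_1,\theta_2)\le2^{1-r}$, the cells of $\theta_1$ and $\theta_2$ agree before level $r$ and differ from level $r$ on. Hence
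\[
\|g_{\theta_1}-g_{\theta_2}\|_\infty\le4\varepsilon_r\le4d_\Theta(\theta_1,\theta_2)~.
\]
Extend the class to $\Theta$ by $g_\theta=\min_{\theta_0\in\Theta_0}\{g_{\theta_0}+4d_\Theta(\theta,\theta_0)\}$. This preserves the bounds $2/\sqrt d$ and $4d_\Theta$. So \ref{A1} and \ref{A2} hold with $L=10$ and $c_i(\theta)=d^{-1/2}$.

\emph{Covariances.} Reversing the $A$th sign of chain $r$, in all sources and at all dates, preserves the law of the data. It changes the sign of $h_{r,A}$ and fixes the other functions $h_{r',A'}$. These functions are therefore centered and mutually uncorrelated at all lags.

Fix $(r,A)$, and write $\chi_t=\chi_{r,A}(Z_{t,1})$ and $\omega=\omega_r$. Since $\sum_rp_r\le1/12$, the earlier chains all vanish at both dates $0$ and $l$ with probability at least $1/2$. Thus $\E\chi_0\chi_l\ge\frac12p_r(1-1/q_r)^l$. Let $\phi_\pm=\E\cos(\omega(\chi_0\pm\chi_l))$. Then
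\[
\phi_--\phi_+=2\sin^2(\omega)\,\E\chi_0\chi_l\ge\omega^2\,\E\chi_0\chi_l~,\qquad\phi_+\ge1-2\omega^2p_r=1-2a/d~.
\]
In particular $\phi_+^{d-1}\ge1/2$. By the independence of the sources and sign symmetry,
\[
\E\,h_{r,A}(Z_0)h_{r,A}(Z_l)=\frac{\varepsilon_r^2}{2}(\phi_-^d-\phi_+^d)\ge\frac{\varepsilon_r^2}{2}\,d\,\phi_+^{d-1}(\phi_--\phi_+)\ge\frac a8\,\varepsilon_r^2(1-1/q_r)^l~.
\]
Summing over $l$, the long-run variance of $h_{r,A}$ is at least
\begin{equation}\label{eq:lrv}
\frac a8\,\varepsilon_r^2\,q_r~,
\end{equation}
which equals $\frac a84^{-r}$.

\emph{The limit.} By the central limit theorem for finite irreducible Markov chains, the vector $(S(g_\theta)/\sqrt T)_{\theta\in\Theta_0}$ converges in law to a centered Gaussian vector $(\Gamma_\theta)$. The covariance bounds give $\E\Gamma_\theta^2\ge a/32$ and $\E(\Gamma_{\theta_1}-\Gamma_{\theta_2})^2\ge\frac a{16}\rho(\theta_1,\theta_2)^2$. The majorizing measure theorem \cite{Tal05} bounds the expected maximum of a Gaussian process below by a multiple of $\gamma_2$ for its $L_2$ distance. With Fatou's lemma,
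\[
\liminf_{T\to\infty}\sqrt T\,\E D_T\ge\E\max_{\theta\in\Theta_0}|\Gamma_\theta|\ge c_0\big(1+\gamma_2(\Theta_0,\rho)\big)~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}$(ii)$]
Let $(\ell_u)_{u\in\mathbb Z}$ be i.i.d.\ positive integers with $\Pp(\ell_u>x)=\frac14x^{-1-\zeta}$ for integers $x\ge1$. Let $(\epsilon_u)$ be independent fair signs, independent of $(\ell_u)$. Say that spell $u$ covers the dates $u,\dots,u+\ell_u-1$. The value of the source at date $t$ is the sign of the earliest spell that covers $t$. The sources are independent copies of this stationary sequence.

Some spell $u\le0$ covers date $l\ge1$ with probability at most
\begin{equation}\label{eq:cover}
\frac14\sum_{x\ge l}x^{-1-\zeta}\le\frac12\,l^{-\zeta}~.
\end{equation}
Outside this event, the path from date $l$ on equals the path built from the spells $u\ge1$ alone, which is independent of the past up to date $0$. Two applications of the coupling inequality give $\beta_i(l)\le l^{-\zeta}$.

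Let $S_i=\sum_{t\le T}Z_{t,i}$, and fix an integer $x$ with $1\le x\le T/2$. Put $\pi=\frac14x^{-1-\zeta}$. For $1\le u\le\lfloor T/2\rfloor$, consider the event that $\ell_u>x$ and no earlier spell covers $u$. Each of these events has probability between $\pi/2$ and $\pi$, by \eqref{eq:cover}. Any two of them intersect with probability at most $\pi^2$. By the second moment method, at least one occurs with probability at least $\frac18\min\{1,\lfloor T/2\rfloor\pi\}$. In that case some sign has coefficient at least $x+1$ in $S_i$. Given the spell lengths, $|S_i|\ge x+1$ then holds with probability at least $1/2$. We conclude that
\[
\Pp(|S_i|>y)\ge c_0\min\{1,Ty^{-1-\zeta}\}=c_0\,\Pp(T\xi_i/n>y)\qquad(0<y\le T/2)~.
\]
So $|S_i|/T$ stochastically dominates $\eta_i\min\{\xi_i,n\}/(2n)$, where $\eta_i$ is an independent Bernoulli variable with mean $c_0$.

The function $\Phi(x)=\sup_\theta\sum_i|\theta_i|x_i$ is monotone and sublinear on $\R_+^d$. Sign invariance gives $D_T=\Phi((|S_i|/T)_i)$. By Jensen's inequality in $(\eta_i)$,
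\[
\E D_T\ge\frac{c_0}{2n}\,\E\Phi(\xi\wedge n)~.
\]
It remains to remove the truncation. Let $M=\sum_i\sup_\theta|\theta_i|$. Then $\E\Phi((\xi-n)_+)\le Mn^{-\zeta}/\zeta$. On the other hand, consider the disjoint events on which exactly one $\xi_i$ exceeds $n$. Since $d\le T^\zeta=n^{1+\zeta}$,
\[
\E\Phi(\xi\wedge n)\ge M\,n^{-\zeta}(1-n^{-1-\zeta})^{d-1}\ge Mn^{-\zeta}/e~.
\]
Hence $\kappa(\Theta)=\E\Phi(\xi)\le(1+e)\,\E\Phi(\xi\wedge n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}$(iii)$]
Use the construction of part $(i)$ with one chain and one sign, taking $\varepsilon_1=d^{-1/2}$, $p_1=a/d$ and $q_1=d^{1/\zeta}$. The mixing and covariance calculations are unchanged. Now $\omega_1=1$, so $g=h_{1,A}/\varepsilon_1$. By \eqref{eq:lrv}, its long-run variance is at least $a\,d^{1/\zeta}/8$. The central limit theorem and Fatou's lemma finish the proof.
\end{proof}

\subsection{Proofs for Section \ref{sec:learning}}

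\begin{proof}[Proof of Proposition \ref{prop:erm}]
Let $M^2=C_1^2\log(4T/\delta)$ and $g_\theta=\min\{e_\theta^2,M^2\}$. The map $x\mapsto\min\{x^2,M^2\}$ is $2M$-Lipschitz. So \ref{A1} and \ref{A2} hold with $\alpha=2$ and $L=CMC_1$. By Theorem~\ref{thm:main}, $D_T\le CMC_1\mathcal E(\delta)$ with probability at least $1-\delta/2$.

By \ref{C1}, $\Pp(e_\theta(Z_t)^2>x)\le2\exp(-x/C_1^2)$. Hence $0\le R(\theta)-\E g_\theta(Z_t)\le C_1^2/T$ for all $\theta$. Choose $\theta^*$ with $R(\theta^*)\le\inf_\Theta R+C_1^2/T$. With probability at least $1-\delta/2$ we have $|e_{\theta^*}(Z_t)|\le M$ for all $t\le T$, and then $R_T(\theta^*)\le R(\theta^*)+D_T$. Since $g_\theta\le e_\theta^2$, on this event
\[
R(\hat\theta)\le R_T(\hat\theta)+D_T+C_1^2/T\le R_T(\theta^*)+D_T+C_1^2/T\le\inf_\Theta R+2D_T+2C_1^2/T~.
\]
This gives the claim, because $\mathcal E(\delta)\ge T^{-1/2}$. If $|e_\theta|\le C_1$, take $M=C_1$, so that no truncation occurs.
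\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nn}]
Take $d_\Theta(\theta,\tilde\theta)=\|v-\tilde v\|_1+\max_k\|w_k-\tilde w_k\|_2$. The sources are independent, centered and sub-Gaussian, so $\|w'Z_t\|_{\psi_2}\le C\|w\|_2$. Also $\|Y_t\|_{\psi_2}\le C$, by Proposition~\ref{prop:indep}$(ii)$. Together with $|\sigma(x)|\le|x|$ and
\[
|f_\theta(x)-f_{\tilde\theta}(x)|\le\sum_k|v_k-\tilde v_k|\,|x'w_k|+\sum_k|\tilde v_k|\,|x'(w_k-\tilde w_k)|~,
\]
this gives \ref{C1} with a constant $C_1\ge2$. Condition \ref{C2} holds with $c_i(\theta)=\frac12(c_i^Y+\sum_k|v_k||w_{k,i}|)$.

Counting supports and comparing volumes gives
\[
\log\mathcal N(W_s,\|\cdot\|_2,\varepsilon)\le s\log(ed/s)+s\log(1+2/\varepsilon)~.
\]
The unit ball of $\ell_1^K$ has entropy at most $K\log(1+2/\varepsilon)$ in its own norm. So \eqref{eq:param} applies with $D=CKs\log(ed/s)$.

Finally, put $x=(d/s)^{1/(1+\zeta)}$. Since $\zeta>1$,
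\begin{equation}\label{eq:kappa}
\E\sup_{w\in W_s}\Big(\sum_i|w_i|\xi_i\Big)^2\le sx^2+d\,\E[\xi_1^2\mathbf 1\{\xi_1>x\}]=sx^2+\frac{\zeta+1}{\zeta-1}\,d\,x^{1-\zeta}\le Csx^2~.
\end{equation}
As $\|v\|_1\le1$ and $\|c^Y\|_1\le\sqrt s$, we obtain $\kappa(\Theta)\le C\sqrt s\,(d/s)^{1/(1+\zeta)}$. The first claim follows from Proposition~\ref{prop:erm}, as does the bounded case. For $s=d$ and $\delta=T^{-(\zeta-1)/2}$, both $\sqrt d/n$ and $(d/\delta)^{1/(1+\zeta)}/n$ are at most $\sqrt{d/T}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
The upper bound follows from Theorem~\ref{thm:main} with $\alpha=2$ and $c_i(w)=|w_i|$, using \eqref{eq:param} and \eqref{eq:kappa}.

For the lower bound, note that $g_w(z)-g_{-w}(z)=w'z$, so it suffices to treat the linear class. Take $s$ disjoint groups of $m=\lfloor d/s\rfloor$ sources, and consider vectors with one entry $\pm s^{-1/2}$ in each group. This shows that
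\[
\kappa(W_s)\ge\sqrt s\;\E\max_{i\le m}\xi_i\ge c_0\sqrt s\,(d/s)^{1/(1+\zeta)}~,
\]
and Theorem~\ref{thm:lower}$(ii)$ gives the second term.

If all the $Z_{t,i}$ are independent fair signs, the same vectors give the lower bound $\sqrt s\,\E\max_{i\le m}|S_i|/T$. Here $\Pp(|S_i|\ge c_0\sqrt{Tx})\ge c_0e^{-x}$ for $1\le x\le T$ \cite{MS}. Take $x=\min\{T,\log(em)\}$, which is at least $c_0\log(ed/s)$ because $d\le T^\zeta$. This gives the first term. The worst case is at least the larger of the two lower bounds, and hence at least half their sum.
\end{proof}

\subsection{Proofs for Section \ref{sec:proof}}

\begin{proof}[Proof of Proposition \ref{prop:chain}]
By monotone convergence we may assume that $\Theta$ is finite. Take sequences of partitions that attain the two functionals within a factor of two. Their common refinement at level $r$ has at most $2^{2^{r+1}}$ cells. Choose a point in each cell, and let $\theta_r$ be the point chosen in the cell of $\theta$. Then $\theta_r=\theta$ for large $r$.

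Let $r_0$ be the smallest integer with $2^{r_0}\ge u$. At level $r_0$ consider the variables $X_{\theta_{r_0}}$, and at each level $r>r_0$ consider the variables $X_{\theta_r}-X_{\theta_{r-1}}$. There are at most $2^{2^{r+1}}$ variables at level $r$. With $p=2^{r+2}$, each exceeds $e$ times its $L_p$-norm in absolute value with probability at most $e^{-p}$. The total probability of these events is at most
\[
\sum_{r\ge r_0}(4e^{-4})^{2^r}\le2e^{-2u}\le e^{-u}~.
\]
Outside them, for every $\theta$,
\[
|X_\theta|\le C\tau\sqrt u+C\sum_{r>r_0}\big(2^{r/2}\rho_1(\theta_r,\theta_{r-1})+\iota\,2^{r/\alpha}\rho_2(\theta_r,\theta_{r-1})\big)~.
\]
Both $\theta_r$ and $\theta_{r-1}$ lie in the cell of $\theta$ at level $r-1$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pareto}]
Put $y=(d/\delta)^{1/(1+\zeta)}$ and $r=2+\zeta$. Define $\tilde H$ like $H$, with $\xi_i\wedge y$ in place of $\xi_i$. Then $\Pp(H\ne\tilde H)\le\delta$ and $\E\tilde H\le\kappa(\Theta)$. Let $\tilde H_i$ be obtained by replacing $\xi_i$ with an independent copy. By \cite[Theorem 2]{BBLM},
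\[
\|(\tilde H-\E\tilde H)_+\|_{L_r}\le C\,\|\sqrt{V_+}\|_{L_r}~,\qquad V_+=\sum_i\E\big[(\tilde H-\tilde H_i)_+^2\mid\xi\big]~.
\]
The supremum defining $\tilde H$ is attained at some $c^*$ in the closure of $\{c(\theta):\theta\in\Theta\}$. Thus $(\tilde H-\tilde H_i)_+\le c_i^*(\xi_i\wedge y)$, and $V_+\le\max_i(\xi_i\wedge y)^2$ because $\|c^*\|_2\le1$. It follows that
\[
\E V_+^{r/2}\le d\int_0^yr\,x^{r-1}x^{-1-\zeta}\,dx=r\,d\,y=r\,\delta\,y^r~.
\]
Markov's inequality gives $\Pp(\tilde H>\E\tilde H+Cy)\le\delta$.
\end{proof}

\end{document}
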